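# Two-Way Sampler: Coordinated $L_p$ sampling from graph neighborhoods in sublinear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete node embeddings can be built from coordinated samples of $k$-hop neighborhoods. Kutzkov's LoNe Sampler draws such samples for $L_1$ and $L_2$ by passing over all $m$ edges $k$ times for every coordinate. We show that one deterministic preprocessing step of time $O(mk)$ can replace these passes, for every $p\ge1$. After this step, $d$ coordinates for any $q$ of the $n$ nodes take expected time $\tilde O(m^{1/(p+1)}W^{p/(p+1)}+W)$, where $W=\varepsilon^{-2}qd^{1/p}n^{1-1/p}$. A single coordinated sample thus costs about $\sqrt m$ for $L_1$ and $(mn)^{1/3}$ for $L_2$. The $L_2$ embedding of the whole graph costs about $m+n^{3/2}\sqrt d$ instead of $md$. The sampling probabilities have negligible error, and all collision probabilities are within a factor $1\pm\varepsilon$ of a Pareto-optimal similarity. An unconditional lower bound shows that the number of graph probes is optimal in $m$, $q$ and $d$, up to logarithmic factors.

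## 1 Introduction

A discrete embedding represents a node $u$ by $d$ nodes sampled from its neighborhood. The samples are coordinated: nodes with similar neighborhoods tend to receive the same sample, so the overlap of two embeddings estimates a similarity. In $L_p$ sampling, a node $x$ is drawn with probability $\pi_u(x)$ proportional to the $p$-th power of the number of walks of length at most $k$ from $u$ to $x$.

Kutzkov [1] formulated this problem and approached it by propagating sketches along the edges. His main results, Theorems 2 and 3 of [1], state a time per coordinate of $O(mk\log n)$ for $p=1$ and $O(mk(\varepsilon^{-2}+\log n))$ for $p=2$. Better sketches can be substituted, but propagation visits every edge for every coordinate, even if only a few nodes are of interest. For $p>2$ the known sketches also have polynomial size.

The similarity to aim for needs some care. The collision probability stated in [1] is the overlap $\sum_x\min(\pi_u(x),\pi_v(x))$, and no sampler attains it for all pairs. Take a 4-cycle with $k=1$. Any two nodes have overlap $2/3$. No node lies in all four neighborhoods, so at most three of the six pairs of samples agree, and some pair collides with probability at most $1/2$. We use the probability Jaccard index of Moulton and Jiang [2] instead. It is Pareto optimal, and it equals $1/2$ in this example.

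Our contributions are the following.

- **Sublinear-time sampling for every $p\ge1$.** Theorem 1 gives the time bound in the abstract. The preprocessing does not depend on the random seed, and samples from separate runs are coordinated.
- **Exact coordination.** Theorem 2 removes the error $\varepsilon$ for a single sample, in time $\tilde O(\sqrt{mn^{1-1/p}})$. For $L_1$ this is still $\tilde O(\sqrt m)$.
- **A matching lower bound.** Theorems 1 and 3 show that, at constant accuracy and logarithmic depth, the probe complexity on directed graphs is $\tilde\Theta(\min\{m,(dq^pm^p)^{1/(p+1)}\})$.

The table omits factors polynomial in $k$, $\log n$ and $1/\varepsilon$. The earlier bounds come from [1], from computing rows exactly, and from propagating linear sketches (Section 5). The last column excludes the one-time preprocessing, which the last two rows absorb anyway.

| Task | Earlier | This paper |
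|---|---|---|
| $L_1$, one sample | $m$ | $\sqrt m$ |
| $L_2$, one sample | $m$ | $(mn)^{1/3}$ |
| $L_2$, $q$ nodes, $d$ coordinates | $m\min(q,d)$ | $(mndq^2)^{1/3}+q\sqrt{nd}$ |
| $L_2$, all nodes, $d$ coordinates | $md$ | $m+n^{3/2}\sqrt d$ |
| $L_p$ with $p>2$, all nodes, one coordinate | $mn^{1-2/p}$ | $m+n^{2-1/p}$ |

The improvement is not uniform. Propagation remains faster for embedding all nodes of a sparse graph, for instance for $L_2$ when $m\sqrt d<n^{3/2}$. It also uses less memory and needs only sequential access to the edges.

**Organization of the paper.** Section 2 fixes notation and outlines the method. Section 3 presents and analyzes the sampler, and Section 4 proves the lower bound. Section 5 discusses related work, and Section 6 lists open questions.

## 2 Notation and overview of techniques

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes, $m$ arcs and adjacency matrix $A$. An undirected edge counts as two arcs. We assume $m\ge n$; otherwise read $n$ for $m$. For $k\ge1$, the frequency vector $\mathbf f_u$ is row $u$ of $M_k=\sum_{i=0}^kA^i$. Its support is the $k$-hop neighborhood $N_k(u)$. A node is called an *item* when we view it as a possible sample.

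The real number $p\ge1$ is fixed, and constants may depend on it. The notation $\tilde O$ hides factors polynomial in $k$, $\log n$ and the logarithms of the inverse error parameters. Arithmetic on reals has unit cost, and Poisson and binomial variates take constant expected time. As in [1], the *seed* is a random function that can be evaluated in constant time. Each run also has private coins.

**$L_p$ sampling.** The target distribution is $\pi_u(x)=\mathbf f_u[x]^p/\|\mathbf f_u\|_p^p$. Since $\|\mathbf f_u\|_1\le n^{k+1}$, every nonzero $\pi_u(x)$ is at least $\pi_{\min}=n^{-p(k+1)}$.

**Coordinated sampling.** For distributions $\pi,\pi'$ and $x$ in both supports, let
$$J_x=\Big(\sum_{y}\max\Big\{\frac{\pi(y)}{\pi(x)},\frac{\pi'(y)}{\pi'(x)}\Big\}\Big)^{-1},\qquad J(\pi,\pi')=\sum_xJ_x .$$
If the overlap of $\pi$ and $\pi'$ is $o$, then $o/(2-o)\le J\le o$. No method of sampling from all discrete distributions has collision probabilities that dominate $J$ [2, Theorems IV.4 and IV.5]. Since $1/J_x\le1/\pi(x)+1/\pi'(x)$, a nonzero $J(\pi_u,\pi_v)$ is at least $\pi_{\min}/2$.

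**Work objective.** Given a set $Q$ of $q$ nodes and a dimension $d\le n$, we want samples $s_u^j$ for $u\in Q$ and $j\in[d]$. Each $s_u^j$ should follow $\pi_u$, and $\Pr[s_u^j=s_v^j]$ should be close to $J(\pi_u,\pi_v)$.

**Overview.** The seed gives every item a random heavy-tailed weight, and $u$ looks for the item that maximizes frequency times weight. If this item has a large frequency, random walks from $u$ find it. Otherwise it has a large weight. Such items are few, and we search backward from each of them, with more effort for larger weights.

The weights are identically distributed, so the backward cost is an average over all items. This is why the bound holds for every graph and every query set. A final vote makes the estimation noise independent of the identity of the items, which removes the bias from the samples.

> **Algorithm 1: the overall structure**
>
> 0. Once for all seeds and queries, count the walks that leave each node.
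> 1. List the items whose weight exceeds a threshold $\beta$, and push their weights backward.
> 2. For each $u\in Q$, run random walks from $u$ that hit items in proportion to frequency times weight.
> 3. For each $u\in Q$ and each coordinate, let the hits vote for the sample.

We use two standard tail bounds. If $X$ is Poisson with mean $\mu\le\mu'$ and $0<\eta\le1$, then
$$\Pr[|X-\mu|>\eta\mu']\le2e^{-\eta^2\mu'/3}.\tag{1}$$
If $X$ is Poisson or a sum of independent variables in $[0,1]$, and $\mathbb EX\le\mu$, then $\mathbb Ee^X\le e^{2\mu}$, so
$$\Pr[X>3\mu]\le e^{-\mu}.\tag{2}$$

## 3 Two-Way Sampler

### 3.1 The seed

Each item $x$ has an independent Poisson process of rate 1 on $(0,\infty)$. Each arrival has an independent uniform color in $[d]$. A *point* $e=(x,t,j)$ is an arrival of item $x$ at time $t$ with color $j$.

Let $t_x$ be the first arrival time of $x$, and let $t_{x,j}$ be its first arrival time with color $j$. The $t_{x,j}$ are independent exponential variables of rate $1/d$. The *weight* of $x$ is $w_x=t_x^{-1/p}$, so
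$$\Pr[w_x>y]\le y^{-p}.\tag{3}$$

We access these variables by the top-down construction of [3]. Place the items at the leaves of a balanced binary tree, and label each tree node with the minimum $t_x$ below it. The root label is exponential of rate $n$. One child, chosen with probability proportional to its number of leaves, inherits the label of its parent. The other child adds to it an exponential variable whose rate is its own number of leaves. By memorylessness, the leaf labels have the right joint law.

All these choices, and the colors and later gaps of each process, are read from the seed. We can therefore compute any $w_x$ in time $O(\log n)$, list the items with $w_x>\beta$ in time $O(\log n)$ each, and move to the next point of an item in constant time.

For $\kappa>0$, call $x$ a *$\kappa$-winner* for $(\pi,j)$ if
$$\kappa\,\pi(x)/t_{x,j}\ge\pi(y)/t_{y,j}\quad\text{for all }y\ne x.$$
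The 1-winner is the sample used in [2], and the case $\kappa=1$ of the next lemma is proved there.

**Lemma 1.** *Let $x$ lie in the supports of $\pi$ and $\pi'$. The probability that $x$ is a $\kappa$-winner for both $(\pi,j)$ and $(\pi',j)$ lies between $J_x$ and $\kappa J_x$.*

**Proof.** Let $c_y=\max\{\pi(y)/\pi(x),\pi'(y)/\pi'(x)\}$. The event says that $t_{y,j}\ge c_yt_{x,j}/\kappa$ for all $y\ne x$. Conditioning on $t_{x,j}$ shows that its probability is $(1+\kappa^{-1}\sum_{y\ne x}c_y)^{-1}$. Compare this with $J_x=(1+\sum_{y\ne x}c_y)^{-1}$. ∎

### 3.2 Pushing weights backward

Let $Z_0(v)=1$ and $Z_i(v)=1+\sum_{(v,v')\in E}Z_{i-1}(v')$. This is the sum of row $v$ of $M_i$.

Define an acyclic Markov chain with states $(v,i)$ for $0\le i\le k$, and terminal states $(v,\bot)$ at which it stops. From $(v,i)$ it moves to $(v,\bot)$ with probability $1/Z_i(v)$. If $i\ge1$, it moves to $(v',i-1)$ with probability $Z_{i-1}(v')/Z_i(v)$ for each arc $(v,v')$. Write $P$ for these probabilities. The states $(u,k)$ are the *start states*.

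The chain has $O(mk)$ transitions. The preprocessing computes the numbers $Z_i(v)$, the lists of incoming arcs, and an alias table for each state. This takes time and space $O(mk)$, and afterwards a step of the chain takes constant time.

For the chain started at $b$, let $g_b(a)$ be the probability of visiting $a$, and let $h_b(x)=g_b((x,\bot))$. We write $g_u$ and $h_u$ when $b=(u,k)$. Induction with $M_i=I+AM_{i-1}$ gives $h_u=\mathbf f_u/\|\mathbf f_u\|_1$.

Fix $\beta\ge1$. For each item $x$ we compute residuals $r_x$ by a weighted form of the reverse push of [4, 5].

> **Algorithm 2: pushing item $x$**
>
> 1. Set $r_x((x,\bot))=w_x$. All other residuals are zero.
> 2. Go through the states $a$ with nonzero residual in the order of the layers $\bot,0,1,\dots,k-1$. If $r_x(a)>\beta$, add $P(a',a)r_x(a)$ to $r_x(a')$ for every predecessor $a'$ of $a$, and set $r_x(a)=0$.

Nothing happens if $w_x\le\beta$. We therefore run Algorithm 2 only for the items with $w_x>\beta$, and evaluate the single residual of any other item on demand. The computed residuals are grouped by state and stored with prefix sums. The *load* of a state $a$ is $\sum_xr_x(a)$.

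**Lemma 2.**

1. *For all $u,x\in V$, we have $\sum_ag_u(a)r_x(a)=w_xh_u(x)$.*
2. *The total number of additions is at most $U=\sum_x\sum_a\deg^-(a)\,\mathbf 1[w_xh_a(x)>\beta]$, where $\deg^-(a)$ is the number of predecessors of $a$. Moreover, $\mathbb EU=O(mk\beta^{-p})$.*
3. *If $a$ is not a start state and $\Lambda\ge1+\ln n$, its load exceeds $3\Lambda\beta$ with probability at most $e^{-\Lambda}$.*

**Proof.** For every state $b$, the identity $\sum_ag_b(a)r_x(a)=w_xh_b(x)$ holds initially. A push at $a\ne b$ preserves it, because $g_b(a)=\sum_{a'}g_b(a')P(a',a)$. Start states are never pushed, which proves part 1.

Since $g_b(b)=1$, the identity also gives $r_x(b)\le w_xh_b(x)$ until $b$ is pushed. After that, $r_x(b)$ stays zero. Thus $b$ is pushed at most once for $x$, and only if $w_xh_b(x)>\beta$. By (3),
$$\sum_x\Pr[w_xh_b(x)>\beta]\le\beta^{-p}\sum_xh_b(x)^p\le\beta^{-p}.$$
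Summing over the $O(mk)$ transitions proves part 2.

For part 3, the final residuals $r_x(a)$ are independent, since each depends only on $w_x$. They satisfy $r_x(a)\le\min\{\beta,w_xh_a(x)\}$. By (3) and $p\ge1$,
$$\mathbb E\,r_x(a)\le\int_0^\beta\min\{1,h_a(x)/y\}\,dy=h_a(x)\Big(1+\ln\frac{\beta}{h_a(x)}\Big).$$
The entropy of $h_a$ is at most $\ln n$. Hence the expected load is at most $1+\ln\beta+\ln n\le\Lambda\beta$. Apply (2) to the load divided by $\beta$. ∎

### 3.3 Coordinated $L_p$ sampling

Let $\varepsilon,\delta\in(0,1/2)$, and let $C$ be a sufficiently large constant. Set
$$W=\varepsilon^{-2}qd^{1/p}n^{1-1/p},\qquad \beta=\max\{1,(m/W)^{1/(p+1)}\},\qquad \eta=\frac{\varepsilon}{8p},\qquad \zeta=\frac{\varepsilon\delta\pi_{\min}}8,$$
$$\Lambda=C\ln\frac n\zeta,\qquad K=3\Lambda\beta,\qquad L=\lceil3\cdot4^p\Lambda\rceil,\qquad \lambda=3\eta^{-2}L\Lambda\,(d\Lambda)^{1/p}n^{1-1/p}.$$
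Note that $\Lambda=\Theta(k\log n+\log\frac1{\varepsilon\delta})$. A point $(x,t,j)$ is *eligible* if it is among the first $L$ points of item $x$ with color $j$. After the pushes, we process each $u\in Q$ as follows.

> **Algorithm 3: all $d$ samples of node $u$**
>
> 1. *Walk.* Perform a Poisson number of independent trials, with mean $(k+1)\lambda K$. A trial picks $i\in[k+1]$ uniformly and runs the chain for $i$ steps from $(u,k)$. It is discarded if the chain stops in fewer steps, or if the state $a$ it reaches has load above $K$. Otherwise it *hits* at most one item, choosing $x$ with probability $r_x(a)/K$.
> 2. *Count.* Give each item $x$ with $r_x((u,k))>0$ a further Poisson number of hits, with mean $\lambda r_x((u,k))$. Let $H(x)$ be the total number of hits of $x$.
> 3. *Shortlist.* The *estimate* of a point $e=(x,t,j)$ is $y(e)=H(x)(t_x/t)^{1/p}$. Shortlist the $dL$ points with the largest positive estimates.
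> 4. *Vote.* For each color $j$, each hit of $x$ independently votes for at most one eligible point $(x,t,j)$, choosing it with probability $(t_x/t)^{1/p}/L$. Let $\nu(e)$ be the number of votes for $e$.
> 5. *Output.* Among the shortlisted eligible points of color $j$, take one with the most votes, breaking ties by independent uniform priorities. Return its item as $s_u^j$. If there is no such point, return $u$.

The estimates of an item decrease along its process, so a heap over the items that were hit produces the shortlist. The algorithm generates only the votes of shortlisted points, by successive binomial draws. The other votes exist only in the analysis.

**Theorem 1.** *Fix $p\ge1$. After deterministic preprocessing in time and space $O(mk)$, for any set $Q$ of $q$ nodes and any $d\le n$, Two-Way Sampler returns samples $s_u^j\in N_k(u)$ for all $u\in Q$ and $j\in[d]$ in expected time*
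$$O\Big(k\Lambda^5\big(m^{\frac1{p+1}}W^{\frac p{p+1}}+W\big)\Big),\qquad W=\varepsilon^{-2}qd^{1/p}n^{1-1/p}.$$
*The samples have the following properties.*

- **(a)** *For every item $x$, $\Pr[s_u^j=x]=(1\pm\delta)\,\pi_u(x)$.*
- **(b)** *For every pair of nodes, $\Pr[s_u^j=s_v^j]=(1\pm\varepsilon)\,J(\pi_u,\pi_v)$. The two samples may come from separate runs that share the seed and $k,d,\varepsilon,\delta$, even with different query sets and different graphs on $V$.*
- **(c)** *With probability at least $1-\delta$, every $s_u^j$ is a $(1+\varepsilon)$-winner for $(\pi_u,j)$.*

**Proof.** By Lemma 2(1), only items with $h_u(x)>0$ can be hit. Hence all outputs lie in $N_k(u)$.

*Running time.* The expected number of trials is $q(k+1)\lambda K=O(k\Lambda^4\beta W)$. Each trial, each addition in Algorithm 2 and each shortlisted point costs $O(k+\log n)=O(\Lambda)$, including dictionary and heap operations. Step 2 reads each residual at a start state at most once. There are at most $qdL\le WL$ shortlisted points, since $d\le n$. By Lemma 2(2), the expected time is $O(k\Lambda m\beta^{-p}+k\Lambda^5\beta W)$. Substituting $\beta$ gives the stated bound.

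*Scores.* For $u\in Q$, define the *score* of $e=(x,t,j)$ as $z(e)=h_u(x)t^{-1/p}$. Put $\sigma=\|h_u\|_p(d\Lambda)^{-1/p}$. The number of points of item $x$ with color $j$ and score at least $z>0$ is Poisson with mean
$$\pi_u(x)\,\Lambda\,(\sigma/z)^p.\tag{4}$$
Hölder's inequality gives $\|h_u\|_p\ge n^{1/p-1}$, and therefore
$$\lambda\sigma/L\ge3\Lambda/\eta^2.\tag{5}$$

*The good event.* Call the run *good* if the following hold for all $u\in Q$.

- (G1) Every state other than a start state has load at most $K$.
- (G2) Every color has a point of score at least $\sigma$, and at most $L$ points of score at least $\sigma/4$.
- (G3) Every point satisfies $|y(e)-\lambda z(e)|\le\eta\lambda\max\{z(e),\sigma\}$.
- (G4) Every eligible point satisfies $|L\nu(e)-\lambda z(e)|\le\eta\lambda\max\{z(e),\sigma\}$.

The first two conditions depend only on the seed. By Lemma 2(3), (4) and (2), each state or color violates them with probability at most $2e^{-\Lambda}$.

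Fix a seed that satisfies (G1). The chain visits no state twice and stops within $k+1$ steps. So a trial reaches a given non-start state $a$ with probability $g_u(a)/(k+1)$. By Poisson splitting and Lemma 2(1), the counts $H(x)$ are independent Poisson variables with means $\lambda w_xh_u(x)$. A second splitting gives, for each fixed color $j$:

> $(*)$ The vote counts $\nu(e)$ of the eligible points of color $j$ are independent Poisson variables with means $\lambda z(e)/L$.

By (1) and (5), each eligible point violates (G4) with probability at most $2e^{-\Lambda}$. The same bound holds for (G3) at the first point of each item. That case implies (G3) at the later points, where $y$ and $z$ are multiplied by a common factor of at most 1.

We have listed $O(nk+n^3L)=O(n^3\Lambda)$ bad events. For large $C$, the run is therefore good with probability at least $1-\zeta$.

*The output of a good run.* Call a point *strong* if its score is at least $\sigma/2$. Earlier points of the same item and color are then strong too, so (G2) makes every strong point eligible.

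By (G3) and $\eta\le1/16$, strong points have estimates at least $7\lambda\sigma/16$. Points of score below $\sigma/4$ have estimates at most $5\lambda\sigma/16$. At most $dL$ points have score at least $\sigma/4$, so every strong point is shortlisted.

Fix a color $j$, and let $e^*$ be its point of largest score $z^*\ge\sigma$. If an eligible point $e$ of this color has $\nu(e)\ge\nu(e^*)$, then (G4) gives
$$z(e)\ge(1-2\eta)z^*\ge\sigma/2.$$
Thus the algorithm selects the strong point of color $j$ with the most votes. Its item $x$ satisfies
$$h_u(x)^p/t_{x,j}\ge(1-2\eta)^p(z^*)^p\ge(1-\varepsilon/4)\max_yh_u(y)^p/t_{y,j}.$$
So $s_u^j$ is a $\kappa$-winner for $\kappa=1+\varepsilon/2$. This proves (c).

*Collision probabilities.* Write $J=J(\pi_u,\pi_v)$. If $J=0$, the supports are disjoint and the samples never agree. Otherwise $2\zeta\le\varepsilon J/2$.

Suppose both runs are good. If both return $x$, then $x$ is a $\kappa$-winner for both distributions. Conversely, suppose $x$ is a $(1/\kappa)$-winner for both. Then almost surely it is the only $\kappa$-winner for each, so both runs return it. These latter events are almost surely disjoint for different $x$. Summing Lemma 1 over $x$ gives
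$$J/\kappa-2\zeta\le\Pr[s_u^j=s_v^j]\le\kappa J+2\zeta,$$
which proves (b).

*Sampling probabilities.* We define a comparison sample $\hat s$. If the seed satisfies (G1) and (G2), the strong points of color $j$ keep their actual votes. Otherwise they receive fresh independent Poisson votes with means $\lambda z(e)/L$. Let $\hat s$ be the item of the strong point of color $j$ with the most votes, using the same tie-breaking priorities. If there is no such point, draw $\hat s$ from $\pi_u$.

By (4), the pairs (item, score) of the strong points of color $j$ form a finite Poisson process whose intensity is a product with first factor $\pi_u$. Given the scores, the items are therefore independent samples from $\pi_u$. By $(*)$, the joint law of the votes given the seed depends only on the scores. Hence the rank of the selected point is conditionally independent of the items, and $\hat s$ has exactly the law $\pi_u$.

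In a good run $s_u^j=\hat s$. For $x\in N_k(u)$ it follows that $|\Pr[s_u^j=x]-\pi_u(x)|\le\zeta\le\delta\pi_u(x)$. This proves (a). ∎

### 3.4 Exact winners

High accuracy is needed only when the two best points nearly tie. For a single sample, we can raise the accuracy until they separate.

**Theorem 2.** *Let $d=1$. After the same preprocessing, the 1-winner $\arg\max_x\pi_u(x)/t_x$ of any node $u$ can be found with probability at least $1-\delta$ in expected time $\tilde O(\sqrt{mn^{1-1/p}})$.*

**Proof.** We may assume $\delta\le1/(nm)$. Put $\rho=n^{1-1/p}$ and $\varepsilon_0=\sqrt{\rho/m}$. For $\varepsilon=1/4,1/8,\dots$, as long as $\varepsilon\ge\varepsilon_0$, run the sampler on $Q=\{u\}$. Let $y_1\ge y_2$ be the two largest estimates. If $y_2<(1-2\eta)y_1$, stop and return the item of the point with estimate $y_1$. If no stage stops, compute $\mathbf f_u$ and the winner directly in time $\tilde O(m)$.

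A stage fails to be good with probability at most $\varepsilon\delta$. So all stages are good with probability at least $1-\delta$.

Let $z_1\ge z_2$ be the two largest scores. In a good stage, every estimate is within $\eta\lambda z_1$ of $\lambda z(e)$. If the largest estimate belongs to the wrong point, then $y_2/y_1\ge(1-\eta)/(1+\eta)\ge1-2\eta$, and the stage does not stop. This proves correctness.

If a good stage does not stop, then $z_2+\eta z_1\ge(1-2\eta)(1-\eta)z_1$. Hence $\xi=(z_2/z_1)^p\ge1-4p\eta=1-\varepsilon/2$.

The finite values $z(e)^{-p}$ form a homogeneous Poisson process, and $\xi$ is the ratio of its first two arrivals. Thus $\xi$ is uniform on $(0,1)$. It is independent of the second and later arrivals, of the items of all arrivals, and of the processes of items outside $N_k(u)$. In particular, the algorithm continues past stage $\varepsilon$ with probability at most $\varepsilon$.

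We must check that continuing does not inflate the cost of the next stage. Its number of trials is drawn afresh. With the other variables fixed, increasing $\xi$ delays one point and cannot increase $U$. So $\mathbb E[U\mid\xi\ge1-\varepsilon/2]\le\mathbb EU$. The pushes after a stage that is not good contribute only $\tilde O(1)$ in expectation, since $U=O(nmk)$ always holds.

We have $W=\rho/\varepsilon^2\le m$ in every stage. Stage $\varepsilon$ therefore contributes
$$\tilde O\big(\varepsilon\, m^{\frac1{p+1}}(\rho/\varepsilon^2)^{\frac p{p+1}}\big)\le\tilde O(\varepsilon_0m)$$
to the expected time, because the exponent of $\varepsilon$ is nonpositive. There are $O(\log m)$ stages, and the direct computation is reached with probability $O(\varepsilon_0)$. Finally, $\varepsilon_0m=\sqrt{m\rho}$. ∎

### Discussion

By Young's inequality, the time in Theorem 1 together with the preprocessing is $O(mk+k\Lambda^{10}W)$. The term containing $m$ is free of $d$, $\varepsilon$ and $\log n$. On regular undirected graphs the numbers $Z_i(v)$ are known in advance, and no preprocessing is needed.

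The sampling error $\delta$ enters the time only through its logarithm. In Theorem 3 of [1] the corresponding dependence is quadratic. Taking $\delta=\varepsilon\pi_{\min}/4$ in Theorem 2 gives collision probabilities $(1\pm\varepsilon)J$ in time polylogarithmic in $1/\varepsilon$ as well.

The coordinates of an embedding share their walks, so they are not exactly independent. The winner events in the proof of (b), however, are independent across colors. In good runs, the number of coordinates where two embeddings agree thus lies between two binomial variables with $d$ trials and success probabilities $(1\pm\varepsilon)J$. The usual concentration of the Hamming similarity follows.

## 4 A lower bound

A *probe* of a node returns all arcs entering or leaving it, together with the numbers $Z_0,\dots,Z_k$ of the node and of its neighbors. This determines everything our preprocessing stores at the node. Only probes are charged.

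Call an algorithm *weakly coordinated* if the following hold for every graph, every query set $Q$ of size $q$, every $u\in Q$ and every $j\in[d]$.

- (W1) The law of $s_u^j$ is within total variation distance $0.1$ of $\pi_u$.
- (W2) If $\mathbf f_u$ is the same in two graphs on $V$, then runs on them with the same seed and the same $Q$ return the same $s_u^j$ with probability at least $0.9$.
- (W3) For $i\ne j$, $\Pr[s_u^i=s_u^j]\le2\max_x\pi_u(x)$.

Condition (W2) asks for coordination only between identical vectors. Condition (W3) prevents an algorithm from repeating one coordinate $d$ times. Two-Way Sampler with $\varepsilon=0.1$ and $\delta=1/(10n)$ satisfies all three. For (W3), property (c) and Lemma 1 with $\pi'=\pi$ bound the probability by $1.21\sum_x\pi_u(x)^2+\delta$.

**Theorem 3.** *Fix $p\ge1$. Let $n$ be large, $k\ge\log_2n+3$ and $1\le q,d\le n$. Every weakly coordinated algorithm makes*
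$$\Omega\Big(\min\big\{N,\ (dq^pN^p)^{\frac1{p+1}}\big\}\Big),\qquad N=\Theta(n/\log n),$$
*probes in expectation on some directed graph with $n$ nodes and at most $n$ arcs.*

**Proof.** Let $N=\lfloor n/(C'\log_2n)\rfloor$ for a large constant $C'$, and let $c>0$ be a small constant. We may assume $dq^p\le cN$. Otherwise, decrease $d$ and $q$ in unit steps until this holds. A step changes $dq^p$ by a factor of at most $2^p$, so the resulting bound is $\Omega(N)$. An algorithm for the original parameters handles the smaller ones by padding $Q$ in a fixed way and discarding outputs.

*Parameters.* Let $B=(dq^pN^p)^{1/(p+1)}$, so that $q\le B\le c^{1/(p+1)}N$. Let $T=\lceil B/q\rceil$, and let $\ell=2^b$ be the power of two in $(N/(2T),N/T]$. Put
$$S=\min\{T,\ \lceil45\cdot2^p\,T\ell^{1-p}\rceil\}.$$
Since $(B/q)^pN^{1-p}=dN/B$, we have $dN/B\le S=O(dN/B)$, with a constant independent of $c$. For small $c$ we get $\ell\ge54$, $S\ge10d$ and $qT\le2B\le N$.

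*The graphs.* The following parts are fixed.

- Each $u\in Q$ has arcs to $T$ private nodes, called its *slots*.
- There are $T-S$ complete binary trees of depth $b$, directed away from their roots. Each $u$ has $T-S$ private *plain gates*, and the $i$-th has an arc to the root of the $i$-th tree.
- There are $N$ *special gates*, each with an arc to the root of its own *funnel*. A funnel consists of a root and $b$ further layers of two nodes, with all arcs from each layer to the next. The two nodes of the last layer are its *tips*.

Choose disjoint sets $\mathcal S_u$ of $S$ special gates uniformly at random. For each $u$, choose a uniform bijection from its slots to the union of $\mathcal S_u$ and its plain gates, and add the corresponding *hidden arcs*. This gives $G$. The graph $G'$ uses the same sets $\mathcal S_u$ and independent bijections.

Both graphs have $O(N\log n)$ nodes and arcs, which is at most $n$ for large $C'$. Pad them with isolated nodes. Out-degrees depend only on the layer, so the numbers $Z_i(v)$ carry no information. A probe reveals at most one hidden arc.

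*The runs must agree on many funnels.* All walks have length at most $b+3\le k$, and $\mathbf f_u$ is the same in $G$ and $G'$. In each funnel of $\mathcal S_u$, it equals 1 at the root and $2^{i-1}$ in layer $i$. Such a funnel contributes at least $(\ell/2)^p$ to $\|\mathbf f_u\|_p^p$, and its tips account for at least half of its contribution.

All other nonzero entries equal 1, and there are at most $3T+2\ell(T-S)$ of them. In both cases of the definition of $S$,
$$S(\ell/2)^p\ge9\big(3T+2\ell(T-S)\big).$$
So the tips of the funnels of $\mathcal S_u$ have $\pi_u$-mass at least $0.45$. Also $\max_x\pi_u(x)\le1/S$.

Run the algorithm on $G$ and on $G'$ with the same seed. By (W1) and (W2), in each coordinate both runs return the same such tip for $u$ with probability at least $0.25$. By (W3), the expected number of distinct such tips is at least $0.25d-\binom d2\cdot\frac2S\ge0.15d$.

Let $X$ count the pairs $(u,g)$ with $g\in\mathcal S_u$ such that both runs return, for $u$, a tip of the funnel of $g$. A funnel has two tips, so
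$$\mathbb EX\ge qd/14.\tag{6}$$

*Agreement requires probes.* Let the run on $G'$ finish by probing the gate of every funnel from which it returns a tip. This adds at most $qd$ probes. Let $R$ be its total number of probes. For every pair counted by $X$, this run reveals the hidden arc into $g$. We distinguish how that arc is first revealed.

First consider arcs first revealed by probing a special gate. Condition on the seed, the coins and the history of this run. Before any of its first $N/2$ probes, at least $N/2$ special gates have been neither probed nor revealed as the head of a hidden arc. These gates are exchangeable, and at most $qS$ of them have an incoming arc. So a probe of one of them finds an arc with probability at most $2qS/N$. By Markov's inequality, the expected number of arcs of this kind is at most
$$\frac{2qS}N\,\mathbb ER+qS\Pr[R>N/2]\le\frac{4qS}N\,\mathbb ER.$$

Now consider arcs first revealed by probing a slot. Condition in addition on $G$ and the whole run on $G$. This fixes $\mathcal S_u$ and the set $Y_u\subseteq\mathcal S_u$ of at most $d$ gates whose tips that run returns for $u$. In $G'$, the unrevealed slots of $u$ are still matched uniformly to its unrevealed gates.

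While at most $T/2$ hidden arcs of $u$ are known, a new slot therefore leads to $Y_u$ with probability at most $2d/T$. Let $R_u$ be the final number of revealed hidden arcs of $u$. The expected number of gates of $Y_u$ found in this way is at most
$$\frac{2d}T\,\mathbb ER_u+d\Pr[R_u>T/2]\le\frac{4d}T\,\mathbb ER_u .$$

Since $\sum_uR_u\le R$, the two cases give
$$\mathbb EX\le4\Big(\frac{qS}N+\frac dT\Big)\mathbb ER=O\Big(\frac{qd}B\Big)\mathbb ER.$$
With (6), this yields $\mathbb ER=\Omega(B)$, with a constant independent of $c$. The added probes number at most $qd\le qSB/N\le2c^{1/(p+1)}B$. For small $c$, the original algorithm thus makes $\Omega(B)$ probes in expectation on some choice of $G'$. ∎

For constant $\varepsilon$ and $n\le m$, the first term of Theorem 1 is $\tilde O((dq^pm^p)^{1/(p+1)})$. The second term dominates only if $W>m$, and no algorithm needs more than $n$ probes. The bounds therefore match for $k=\lceil\log_2n\rceil+3$. In this model the running time is also optimal, up to logarithmic factors, whenever $dq^p\le m$.

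## 5 Related work

**Coordinated local sampling.** The closest work is LoNe Sampler [1], from which we take the problem. The exponential race and its collision probability are analyzed by Moulton and Jiang [2]. Bavarian et al. [6] prove worst-case limits for correlated sampling. InstantEmbedding [7] computes globally consistent embeddings of single nodes in sublinear time. Its coordinates are real numbers derived from approximate PageRank vectors, not samples.

**Sketches.** Random scaling for $L_p$ sampling, with a precision that depends on the random weight, goes back to [8, 9]. Cohen, Pagh and Woodruff [10] give composable sampling sketches for $p\le2$. Perfect samplers are known for $p\le2$ [11, 12, 13], and for $p>2$ with size $\tilde O(n^{1-2/p})$ [14]. A linear sketch can be propagated as in [1] at a cost of $mk$ times its size, which gives the corresponding earlier bounds in the table. Our use of several points per item adapts the duplication idea of Jayaram and Woodruff [11], whose limiting form appears in [12].

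**Random walks and reverse pushes.** Cohen and Lewis [15] sample from nonnegative matrix products by walks guided by precomputed sums. Reverse push is due to Andersen et al. [4]. Banerjee and Lofgren [5] combine it with walks to estimate a transition probability between a given pair of states, and Bertram et al. [16] study the query complexity of related estimates. Lofgren, Banerjee and Goel [17] group residuals by state to sample from a prescribed set of targets. In their search application they store $O(n\sqrt m)$ values to reach query time $O(\sqrt m)$, and their samples are not coordinated.

We borrow the invariant of Lemma 2(1) and the grouping from these works. The new steps are to let the seed choose the targets and their thresholds, to bound the resulting loads, and to turn the hits into $L_p$ samples by voting.

## 6 Conclusions and future work

Once the walk counts are known, coordinated $L_p$ samples can be computed for every $p\ge1$ without another pass over the graph. The exponent $p/(p+1)$ is optimal in the probe model.

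Our lower bound uses sparse directed graphs and logarithmic depth. It remains open whether dense graphs, undirected graphs or constant depth allow fewer probes. It is also open whether the term $n^{2-1/p}d^{1/p}$ for embedding all nodes can be reduced when $p>1$. We have not optimized the logarithmic factors or evaluated the sampler experimentally.
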